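\documentclass[letterpaper,twocolumn]{article}
\usepackage{times}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\title{A Rounded Workload Proof of Backpressure Convergence \\ on the $2\times1$ Network with One Saturated Queue}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Backpressure is a standard feedback rule for traffic lights. Carpentier and Blandin studied its weighted version at a merge of two queues, with a constant downstream queue and constant positive inflows below half of capacity. Their main theorem concerns the regime with one saturated queue, and states that each queue eventually stays in an explicit interval. We give a short, self-contained proof for all positive weights, initial states and tie-breaking rules. It rests on a single one-step inequality for a workload in which the unsaturated queue is rounded up to half time slots. This replaces the original analysis of a rolling min-max of priorities, two steps of which fail on an explicit periodic orbit. The comparison between classical and re-scaled backpressure in this regime then follows from one identity.
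\end{abstract}

\section{Introduction}
We study a traffic light that must choose, in each time slot, which of two merging roads to serve. The question is where the two queues settle when the choice is made by the backpressure rule.

Backpressure was introduced for communication networks by Tassiulas and Ephremides~\cite{TE} and adapted to road networks by Varaiya~\cite{Varaiya}; see~\cite{Review} for a survey. Its stability is usually proved through the drift of a quadratic Lyapunov function. Finer information has been obtained from piecewise linear Lyapunov functions~\cite{MMT} and from comparison with fluid trajectories~\cite{STG}. The drift of the workload, a weighted sum of queue sizes, is another classical tool. A recent application to a two-queue example appears in~\cite{LTX}.

For the merge, or $2\times1$ network, Carpentier and Blandin~\cite{CB} identified a regime $R1$ in which one queue is saturated. Their main result~\cite[Theorem~1]{CB} gives explicit steady-state intervals for both queues in that regime, when inflows are below half of capacity. They use it to show that re-scaling the weights can shorten the saturated queue by a factor asymptotic to the ratio $k$ of the capacities~\cite[Theorem~2]{CB}. (All numbering refers to the arXiv version.)

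Their argument is the only earlier one that we know. It follows the minimum, over two consecutive slots, of the larger priority. A lemma and a corollary, both with proofs deferred to supplemental material, assert that this quantity decreases over two steps. A proposition then asserts that it becomes constant, and the queue bounds are read off from this constant.

In this work, we follow the workload instead, after rounding the share of the unsaturated queue up to a multiple of half a slot. In each slot this quantity either drops by a fixed amount or lands below a fixed level, and the theorem follows in a few lines. The model, the activation threshold and the bounds are due to~\cite{CB}, and the drift method is standard. The ingredient added here is the rounding.

Our contributions are:
\begin{itemize}
\item a proof of~\cite[Theorem~1]{CB} at full strength that uses no external result,
\item an exact formula for the ratio in~\cite[Theorem~2]{CB}, which gives both of its asymptotics, with the factor $k$ obtained for a fixed downstream queue,
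\item an orbit of period five on which the lemma and the proposition mentioned above fail as stated, so that the new proof also repairs the original one.
\end{itemize}
We begin with the model and the regime $R1$, and then prove the two theorems. The periodic orbit is presented last.

\section{Preliminaries}
\subsection{Network model}
Two upstream queues $i\in\{1,2\}$ feed a downstream queue, indexed by $0$, of constant size $Q\ge0$. Queue $i$ has capacity $c_i>0$ and constant inflow $f_i=\eta_ic_i$. Throughout,
\begin{equation}
0<\eta_i<\tfrac12 .
\label{eq:load}
\end{equation}
In each slot $t=0,1,\dots$ exactly one upstream queue is activated, and it discharges $\min(q_i(t),c_i)$. Writing $z^+=\max(z,0)$, we have
\begin{equation}
q_i(t+1)=f_i+
\begin{cases}
(q_i(t)-c_i)^+ & \text{if $i$ is activated,}\\
q_i(t) & \text{otherwise.}
\end{cases}
\label{eq:dyn}
\end{equation}
The initial sizes are arbitrary nonnegative reals. By~\eqref{eq:dyn}, $q_i(t)\ge f_i$ for all $t\ge1$.

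\subsection{Backpressure algorithm}
Given weights $\gamma_0,\gamma_1,\gamma_2>0$, the \textit{priority} of queue $i$ is
\begin{equation}
p_i(t)=(\gamma_iq_i(t)-\gamma_0Q)\,c_i .
\label{eq:prio}
\end{equation}
\begin{definition}
The generalized backpressure algorithm activates in each slot a queue of largest priority. Ties are broken arbitrarily.
\end{definition}

\subsection{Heterogeneous flows}
The \textit{parametric network} of~\cite{CB} is the special case
\[
c_1=c,\quad c_2=kc,\quad \eta_1=\eta_2=\eta,
\]
with $k>1$ and downstream capacity $c_0=(k+1)c$. The \textit{classical} algorithm uses $\gamma_i=1$, and the \textit{re-scaled} algorithm proposed in~\cite{CB} uses $\gamma_i=1/c_i$, for $i=0,1,2$. Theorem~\ref{thm:main} below does not require these special choices.

\section{Stability Domain}
\subsection{The regime $R1$}
Label the upstream queues $u$ and $s$, for unsaturated and saturated. Let $p_{act}=(\gamma_uf_u-\gamma_0Q)c_u$ be the priority of $u$ at its minimal size $f_u$. Queue $s$ has priority $p_{act}$ when its size is
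\begin{equation}
q_{s,act}=\frac{\gamma_0}{\gamma_s}\Big(1-\frac{c_u}{c_s}\Big)Q+\frac{\gamma_uc_u}{\gamma_sc_s}f_u .
\label{eq:qact}
\end{equation}
As in~\cite[equations (13)--(14)]{CB}, the regime $R1$ with labels $(u,s)$ is expressed by the condition
\begin{equation}
q_{s,act}\ge c_s .
\label{eq:R1}
\end{equation}

\subsection{A re-scaled state}
We measure each queue in units of its capacity, starting from the size at which its priority is $p_{act}$:
\[
x=\frac{q_u-f_u}{c_u},\qquad y=\frac{q_s-q_{s,act}}{c_s}.
\]
Then~\eqref{eq:prio} becomes
\[
p_u=p_{act}+\gamma_uc_u^2\,x,\qquad p_s=p_{act}+\gamma_sc_s^2\,y .
\]
Consider a slot $t\ge1$, so that $x\ge0$, and let primes denote values at time $t+1$.

If $s$ is activated, then $p_s\ge p_u\ge p_{act}$. Hence $y\ge0$, and $q_s\ge c_s$ by~\eqref{eq:R1}. With~\eqref{eq:dyn}, this gives
\begin{equation}
y\ge0,\quad x'=x+\eta_u,\quad y'=y+\eta_s-1 .
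\tag{S}\label{eq:S}
\end{equation}
If $u$ is activated, then~\eqref{eq:dyn} gives
\begin{equation}
x'=(x+\eta_u-1)^+,\quad y'=y+\eta_s .
\tag{U}\label{eq:U}
\end{equation}

\section{Convergence properties}
\subsection{Transient state}
The workload $x+y$ can increase when a slot is spent on a very small $x>0$. Rounding makes every such slot count as progress.

\begin{definition}
The rounded workload is
\[
W=y+\tfrac12\lceil 2x\rceil .
\]
\end{definition}

\begin{lemma}\label{lem:drift}
Under~\eqref{eq:load} and~\eqref{eq:R1}, in every slot $t\ge1$,
\[
W'\le\max\big\{\,W-(\tfrac12-\eta_s),\ \eta_s\,\big\}.
\]
\end{lemma}
\begin{proof}
There are three cases.
\begin{itemize}
\item Queue $s$ is activated. By~\eqref{eq:S}, $2x$ rises by $2\eta_u<1$, so $\lceil2x\rceil$ rises by at most $1$. Hence $W'\le W+(\eta_s-1)+\frac12$.
\item Queue $u$ is activated and $x>0$. By~\eqref{eq:U}, $2x'\le(2x-1)^+\le\lceil2x\rceil-1$, so $\lceil2x\rceil$ falls by at least $1$. Hence $W'\le W+\eta_s-\frac12$.
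\item Queue $u$ is activated and $x=0$. Then $p_s\le p_u=p_{act}$, so $y\le0$. By~\eqref{eq:U}, $x'=0$ and $W'=y+\eta_s\le\eta_s$.\qedhere
\end{itemize}
\end{proof}

\subsection{Steady state}
We can now prove the theorem of Carpentier and Blandin.

\begin{theorem}\label{thm:main}
Consider the $2\times1$ network in regime $R1$, with $0<\eta_1,\eta_2<\frac12$, under generalized backpressure with any positive weights. For every initial state and every resolution of ties, there is a finite $t_0$ such that for all $t\ge t_0$:
\begin{itemize}
\item the unsaturated queue satisfies
\[
f_u\le q_u(t)\le 2f_u ,
\]
\item the saturated queue satisfies
\[
q_{s,act}+f_s-c_s\le q_s(t)\le q_{s,act}+f_s ,
\]
where $q_{s,act}$ is given by~\eqref{eq:qact}.
\end{itemize}
\end{theorem}
\begin{proof}
The claim is that eventually $0\le x\le\eta_u$ and $\eta_s-1\le y\le\eta_s$. We know that $x\ge0$. Since $\eta_s<\frac12$, Lemma~\ref{lem:drift} gives a time $t_1\ge1$ from which on
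\[
y\le W\le\eta_s .
\]
Queue $s$ is activated at some time $t\ge t_1$, because otherwise $y\to\infty$ by~\eqref{eq:U}. At every such activation $y\ge0$, so $\lceil2x\rceil\le2W<1$, which forces $x=0$. By~\eqref{eq:S}, the next state therefore satisfies
\[
x\le\eta_u\quad\text{and}\quad y\ge\eta_s-1 .
\]
By~\eqref{eq:U}, an activation of $u$ preserves these two inequalities. They thus hold at all times after the first such activation of $s$.
\end{proof}

The hypothesis $f_s>0$, implicit in~\cite{CB}, cannot be omitted, since an empty queue without inflow stays empty. Condition~\eqref{eq:R1} was used only to ensure that $q_s\ge c_s$ whenever $s$ is activated. The same proof therefore applies if $R1$ is read as a property of the trajectory, namely that from some time on $s$ is saturated at each of its activations.

\subsection{Time spent in the network}
Following~\cite[Definition~3]{CB}, we measure time spent by the midpoint of the interval of the saturated queue.

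\begin{definition}
In regime $R1$, set $\bar q_s=q_{s,act}+f_s-\frac12c_s$. Its values for the classical and re-scaled algorithms are denoted by $\bar q_s^{\,cl}$ and $\bar q_s^{\,re}$.
\end{definition}

\begin{theorem}\label{thm:ratio}
On the parametric network with $0<\eta<\frac12$, suppose that both algorithms are in regime $R1$ with the same labels $(u,s)$. Then
\begin{equation}
\frac{\bar q_s^{\,cl}}{\bar q_s^{\,re}}=1+(1+\varepsilon)\frac{c_u}{c_s},
\qquad
\varepsilon=\frac{(\frac12-2\eta)c_s}{\bar q_s^{\,re}},
\label{eq:ratio}
\end{equation}
and $-\frac12<\varepsilon<1$. As $k\to\infty$ with $c$ and $\eta$ fixed:
\begin{itemize}
\item if $(u,s)=(1,2)$, the ratio tends to $1$, however $Q$ varies within the regime;
\item if $(u,s)=(2,1)$, the ratio lies between $1+k/2$ and $1+2k$, and it is asymptotic to $k$ when $Q$ is fixed or, more generally, $Q=o(k)$.
\end{itemize}
\end{theorem}
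\begin{proof}
Put $r=c_u/c_s$, so that $c_0=(1+r)c_s$ and $f_u=r\eta c_s$. By~\eqref{eq:qact},
\begin{align*}
q^{cl}_{s,act}&=(1-r)Q+rf_u,\\
q^{re}_{s,act}&=\frac{1-r}{1+r}\,Q+f_u .
\end{align*}
Thus $q^{cl}_{s,act}=(1+r)q^{re}_{s,act}-f_u$. Substituting $q_{s,act}=\bar q_s+(\frac12-\eta)c_s$ on both sides yields
\[
\bar q_s^{\,cl}=(1+r)\,\bar q_s^{\,re}+r(\tfrac12-2\eta)c_s ,
\]
which is~\eqref{eq:ratio}. By~\eqref{eq:R1} we have $\bar q_s^{\,re}\ge(\frac12+\eta)c_s$. The bounds on $\varepsilon$ then follow from
\[
-\tfrac12(\tfrac12+\eta)<\tfrac12-2\eta<\tfrac12+\eta .
\]
In the first case, $r=1/k\to0$. In the second case, $r=k$ and $\bar q_s^{\,re}\ge k\eta c-Q-c/2$, so $\varepsilon\to0$ when $Q=o(k)$.
\end{proof}

The statement in~\cite{CB} leaves the dependence of $Q$ on $k$ unspecified. In the second case, any fixed $Q$ satisfies~\eqref{eq:R1} for both algorithms once $k$ is large. Some restriction on $Q$ is needed for the equivalent $k$. Indeed, on the boundary $q^{re}_{s,act}=c$ of the regime, \eqref{eq:ratio} gives the ratio $1+k(1-\eta)/(\frac12+\eta)$, which is asymptotic to $k$ only for $\eta=\frac14$.

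\section{Numerical Example}
We close with an exact computation, on which the proofs above do not depend. Take the parametric network with $c=10$, $k=2$, $\eta=\frac25$ and $Q=0$, under the classical algorithm. Then $(f_1,f_2)=(4,8)$. With $(u,s)=(2,1)$ we have $p_{act}=160$ and $q_{s,act}=16\ge c_s$, so the network is in regime $R1$.

Table~\ref{tab:orbit} shows an orbit of period five with no ties. Its last row is the rolling min-max used in~\cite{CB},
\[
\tilde p_{max}(t)=\min_{v\in\{t-1,t\}}\ \max_{i\in\{1,2\}}p_i(v).
\]

\begin{table}[htb]
\centering
\small
\setlength{\tabcolsep}{4pt}
\begin{tabular}{l|cccccc}
$t$ & 1 & 2 & 3 & 4 & 5 & 6\\ \hline
$q_1$ & 17 & 11 & 15 & 19 & 13 & 17\\
$q_2$ & 8 & 16 & 8 & 8 & 16 & 8\\
$p_1$ & 170 & 110 & 150 & 190 & 130 & 170\\
$p_2$ & 160 & 320 & 160 & 160 & 320 & 160\\
activated & 1 & 2 & 2 & 1 & 2 & 1\\ \hline
$W$ & $0.1$ & $0$ & $-0.1$ & $0.3$ & $0.2$ & $0.1$\\
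$\tilde p_{max}$ & -- & 170 & 160 & 160 & 190 & 170
\end{tabular}
\caption{\textbf{A periodic orbit} in regime $R1$. The states at times $1$ and $6$ coincide.}
\label{tab:orbit}
\end{table}

The queues stay in the intervals $[10,20]$ and $[8,16]$ given by Theorem~\ref{thm:main}. The rounded workload drops by $\frac12-\eta=0.1$ in every slot of the period except slot $3$, after which it lands below $\eta=0.4$.

On the other hand, \cite[Lemma~1]{CB} asserts that $\tilde p_{max}(t+2)\le\tilde p_{max}(t)$ for all $t$, and this fails at $t=3$. Likewise, \cite[Proposition~4]{CB} asserts that $\tilde p_{max}(t)=p_{act}$ for all large $t$, whereas the value $190$ recurs every five slots.

\section{Conclusion}
We proved the steady-state bounds of Carpentier and Blandin for the $2\times1$ network in regime $R1$, with positive inflows below half of capacity, from one drift inequality. The weights enter only through the threshold $q_{s,act}$. Once the saturated queue is measured from that threshold, the argument uses just two properties of the policy: it activates $s$ only if $y\ge0$, and it activates $u$ at $x=0$ only if $y\le0$.

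\end{document}
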